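# On convergence in one round in mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Del Pia and Weismantel showed that finitely many rounds of the integral lattice-free closure $\mathcal L$ turn a rational polyhedron $P$ into its mixed integer hull $P_I$, and that one round may not suffice. We prove that, for rational polytopes given by inequalities in variable dimension, deciding whether $\mathcal L(P)=P_I$ is NEXP-complete. So is deciding whether an inequality is valid for $\mathcal L(P)$, or whether a point lies outside $\mathcal L(P)$. Hardness holds in the pure integer case, even if $P_I$ is a simplex and a facet of $P$. Hence, unconditionally, these problems are neither in NP nor in coNP. On the other hand, one round suffices for every rational polytope of size $\varphi$ once $O(\log\varphi)$ integer variables fixed at zero are appended, and this order is best possible. For rational mixed binary polytopes, two rounds suffice without new variables.

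**Keywords** Cutting planes · Lattice-free polyhedra · Mixed integer programming · Computational complexity

**Mathematics Subject Classification** 90C10 · 90C11 · 52B20 · 68Q17

## 1 Introduction

Two questions are usually asked about a family of cutting planes: whether repeated rounds of cuts reach the integer hull, and how hard it is to compute one round. For integral lattice-free cuts the first question was answered by Del Pia and Weismantel [10]. This paper is about the second.

Let $P\subseteq\mathbb R^{m+n}$ be a rational polyhedron, and let $P_I$ be the convex hull of the points $(x,y)\in P$ with $x\in\mathbb Z^m$. A polyhedron $L\subseteq\mathbb R^m$ is *integral* if it is the convex hull of its integral points. We call it *lattice-free* if it is full-dimensional and has no integral point in its interior. Put

$$R_L(P):=\operatorname{cl}\operatorname{conv}\{(x,y)\in P: x\notin\operatorname{int}L\}.$$

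The *integral lattice-free closure* $\mathcal L(P)$ is the intersection of the sets $R_L(P)$ over all integral lattice-free polyhedra $L$. (Lower-dimensional sets $L$ are allowed in [10], but they cut off nothing.) We write $\mathcal L^k$ for the $k$-th iterate of $\mathcal L$.

**Theorem 1** ([10]) *If $P$ is a rational polyhedron, then*

*(i) $\mathcal L(P)$ is a rational polyhedron,*

*(ii) $\mathcal L^k(P)=P_I$ for some $k$.*

An example in [10] shows that one cannot always take $k=1$. Part (i) rests on work of Andersen et al. [1], later extended by Averkov [2], and on the finiteness theorem of Averkov et al. [3]; see also Nill and Ziegler [17]. Del Pia [9] studied which other families of lattice-free polyhedra produce a given cut in finitely many rounds. If $n=0$, then $k$ is polynomially bounded, by a recent theorem of Bhardwaj and Narayanan [5] on the split rank. We know of no earlier classification of the complexity of one round of $\mathcal L$.

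For the classical closures much more is known. Eisenbrand [11] proved that it is NP-complete to decide whether a point lies outside the Chvátal closure. Cornuéjols et al. [8] proved the same for emptiness of that closure, and Caprara and Letchford [6] showed that separating split cuts is NP-hard. Membership in $P_I$ is in NP. One might therefore hope to strengthen Theorem 1 by short certificates for $\mathcal L(P)$, or by an efficiently checkable characterization of the case $k=1$.

Our main result rules out both. Consider the following problems, where polytopes are given by rational inequalities and the dimension is part of the input.

- **(A)** Given a polytope $P$, is $\mathcal L(P)=P_I$?
- **(B)** Given a polytope $P$ and an inequality, is the inequality valid for $\mathcal L(P)$?
- **(C)** Given a polytope $P$ and a point, does the point lie outside $\mathcal L(P)$?
- **(D)** Given a full-dimensional polytope $K$, is $K$ contained in an integral lattice-free polyhedron?

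In Sect. 2 we prove that all four are hard for NEXP, the class of problems solvable in nondeterministic exponential time. In Sect. 3 we give an effective form of Theorem 1(i) for polytopes, which shows that they belong to NEXP. In Sect. 4 we show that for polytopes one can always take $k=1$ after appending logarithmically many integer variables fixed at zero, and that this many may be needed.

The hardness proof uses three known devices. These are the view of NEXP through several provers who cannot communicate [4], the Cayley trick for Minkowski sums [12], and the fact that an integral point in the relative interior of a facet prevents a lattice-free set from growing across that facet [16].

All polyhedra in the paper are rational. *Size* means binary encoding length, reductions are polynomial-time many-one reductions, and $\operatorname{poly}$ stands for a fixed polynomial that may change between occurrences. The *denominator* of a vector $v$ is the least positive integer $\delta$ with $\delta v$ integral. We write $e_i$ for unit vectors, $\mathbf 1$ for the all-ones vector, and $[r]$ for $\{1,\dots,r\}$. We often use the following fact [20, Theorem 6.8]: a point $(u,z)$ lies in the relative interior of a convex set if and only if $u$ lies in the relative interior of its projection and $z$ lies in the relative interior of the fiber over $u$.

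## 2 Lower bound

We start from a form of satisfiability with exponentially many variables. An *instance* consists of a matrix $E\in\mathbb Z^{s\times r}$, a vector $b\in\mathbb Z^s$, disjoint sets $D_1,D_2,D_3\subseteq[r]$, and indices $\sigma_1,\sigma_2,\sigma_3\in[r]$. We require that the first row of $(E\ \ b)$ is zero, and that every column of $E$ has an entry equal to $1$. Let

$$W:=\{w\in\{0,1\}^r: Ew\equiv b \pmod 4\}.$$

The instance is *satisfiable* if there are functions $f_j:\{0,1\}^{D_j}\to\{0,1\}$, $j=1,2,3$, such that every $w\in W$ satisfies $f_j(w_{D_j})=w_{\sigma_j}$ for at least one $j$. The next lemma is a routine reformulation of a known result, and its proof is in Sect. 5.

**Lemma 1** *Deciding whether an instance is satisfiable is NEXP-hard.*

Each value of a function $f_j$ will be encoded by the choice of an integral polygon containing

$$T:=\operatorname{conv}\{(0,0),(2,0),(0,2),(4/3,4/3)\}.$$

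Let $p_0:=(1,2)$ and $p_1:=(2,1)$. For $\epsilon\in\{0,1\}$ let $T_\epsilon:=\operatorname{conv}\{(0,0),(2,0),(0,2),p_{1-\epsilon}\}$.

**Observation 2** *We have $T\subseteq T_\epsilon\subseteq[0,2]^2$. The inequality $\langle p_\epsilon,\pi\rangle\le4$ holds for all $\pi\in T_\epsilon$, while $\langle p_\epsilon,p_\epsilon\rangle=5$. Every integral polygon $T'$ with $T\subseteq T'\subseteq[0,2]^2$ contains $p_0$ or $p_1$.*

*Proof* The first assertions are checked at the vertices. The polygon $T'$ has a vertex with coordinate sum at least $3$. This vertex is $p_0$, $p_1$ or $(2,2)$, and in the last case $T'=[0,2]^2$. ∎

Fix an instance, and let $N:=r+s+6$ and $\eta:=1/(4N)$. We write points of $\mathbb R^N$ as $z=(\xi,\zeta,\pi^1,\pi^2,\pi^3)$, with $\xi\in\mathbb R^r$, $\zeta\in\mathbb R^s$ and $\pi^j\in\mathbb R^2$. Define the lattice

$$\Lambda:=\{z\in\mathbb Z^N:\ \zeta\equiv E\xi\ \text{ and }\ \pi^j\equiv\xi_{\sigma_j}(1,-1)\pmod 4,\ j=1,2,3\}.$$

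It contains $4\mathbb Z^N$, and a basis can be read off from the definition.

For $j=1,2,3$, let $B_j$ be the set of points with $\xi_{D_j}\in[0,1]^{D_j}$, $\pi^j\in T$, and all other coordinates zero. Let $B_5:=[-\eta/2,\eta/2]^N$. Let $B_4$ be the sum of $B_5$ and the unit cube in the coordinates $\xi_i$, $i\notin D_1\cup D_2\cup D_3$. Denote by $\hat B_j$ the smallest axis-parallel box containing $B_j$. Then

$$Q:=B_1+\dots+B_5=\big([0,1]^r\times\{0\}^s\times T^3\big)+[-\eta,\eta]^N,$$

$$\hat Q:=\hat B_1+\dots+\hat B_5=\big([0,1]^r\times\{0\}^s\times [0,2]^6\big)+[-\eta,\eta]^N.$$

Next we define a set $G$ of $2N+1$ points. The first is $g_0:=(0,-b,p_0,p_0,p_0)$. For $i\in[N]$, the points $g_i^+$ and $g_i^-$ are obtained from $(\frac12\mathbf 1,0,0,0,0)$ by replacing the $i$-th coordinate with its maximum and its minimum over $\hat Q$, respectively. Finally, for $w\in W$ put

$$z(w):=(w,0,p_{w_{\sigma_1}},p_{w_{\sigma_2}},p_{w_{\sigma_3}}).$$

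**Observation 3** *(i) The points of $g_0+\Lambda$ in $\hat Q$ are the points $z(w)$, $w\in W$. None of them lies in $Q$.*

*(ii) The point $g_i^\pm$ lies in the relative interior of a facet of $Q$ with outer normal $\pm e_i$, and $g_i^\pm+\Lambda$ does not meet $\operatorname{int}\hat Q$.*

*Proof* (i) An integral point of $\hat Q$ has $\xi=w\in\{0,1\}^r$, $\zeta=0$ and $\pi^j\in\{0,1,2\}^2$. It belongs to $g_0+\Lambda$ exactly when $Ew\equiv b$ and $\pi^j=p_0+w_{\sigma_j}(1,-1)=p_{w_{\sigma_j}}$ for all $j$. On $Q$ we have $\langle p_\epsilon,\pi^1\rangle\le4+3\eta<5$ for both values of $\epsilon$, so $z(w)\notin Q$.

(ii) The point $g_i^\pm\mp\eta e_i$ lies in $[0,1]^r\times\{0\}^s\times T^3$. The cube of side $2\eta$ centered there is contained in $Q$, which gives the first assertion.

Suppose that $g_i^\pm+\lambda\in\hat Q$ with $\lambda=(\xi,\zeta,\pi^1,\pi^2,\pi^3)\in\Lambda$. Since $2\eta<1$, we have $\zeta=0$ and $\xi_k=0$ for $k\ne i$. If $i\le r$, then $|\xi_i|\le1$, and $E\xi\equiv0$ forces $\xi_i=0$, because column $i$ of $E$ has an entry $1$. Thus $\xi=0$, and so $\pi^j\in4\mathbb Z^2$. All sides of $\hat Q$ are shorter than $4$, hence $\lambda=0$. But $g_i^\pm$ is on the boundary of $\hat Q$. ∎

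Call polytopes $F_1,F_2,F_3$ *admissible* if their vertices lie in $\frac14\Lambda$ and $B_j\subseteq F_j\subseteq\hat B_j$ for each $j$.

**Lemma 4** *The instance is satisfiable if and only if there are admissible $F_1,F_2,F_3$ such that the interior of $F_1+F_2+F_3+B_4+B_5$ contains no point $z(w)$, $w\in W$.*

*Proof* Let $f_1,f_2,f_3$ satisfy the instance. Let $F_j$ be the convex hull of the points of $\hat B_j$ with $\xi_{D_j}=a$ and $\pi^j\in T_{f_j(a)}$ for some $a\in\{0,1\}^{D_j}$. These polytopes are admissible, since $\mathbb Z^N\subseteq\frac14\Lambda$. Given $w\in W$, choose $j$ with $f_j(w_{D_j})=w_{\sigma_j}=:\epsilon$, and consider the affine function

$$\phi(z):=\langle p_\epsilon,\pi^j\rangle-4-2\sum_{i\in D_j}(1-2w_i)(\xi_i-w_i).$$

At a vertex of $F_j$ with $\xi_{D_j}=w_{D_j}$, Observation 2 gives $\phi\le0$. At every other vertex, $\phi\le6-4-2=0$. The other four summands together change each coordinate occurring in $\phi$ by at most $\eta$. Hence $\phi\le(2r+3)\eta<1$ on the whole sum, while $\phi(z(w))=1$.

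Conversely, let $F_1,F_2,F_3$ be as in the statement, and let $a\in\{0,1\}^{D_j}$. The points of $F_j$ with $\xi_{D_j}=a$ form a face. A point of $\frac14\Lambda$ with integral $\xi$ has integral $\pi^j$. So in the coordinates $\pi^j$ this face is an integral polygon between $T$ and $[0,2]^2$. By Observation 2 we can choose $f_j(a)$ so that the polygon contains $p_{1-f_j(a)}$.

If some $w\in W$ had $f_j(w_{D_j})\ne w_{\sigma_j}$ for all $j$, then each $F_j$ would contain the point with $\xi_{D_j}=w_{D_j}$ and $\pi^j=p_{w_{\sigma_j}}$. The sum would then contain $z(w)+[-\eta,\eta]^N$, a contradiction. ∎

We now build one lattice-free polytope whose fibers test all the cosets $g+\Lambda$, $g\in G$.

**Theorem 2** *Given an instance, one can compute in polynomial time inequality descriptions of polytopes $S\subseteq K\subseteq\hat K$ in a space $\mathbb R^h$ such that*

*(i) $S$ is an integral simplex of dimension $h$, and $K$ is lattice-free,*

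*(ii) every lattice-free polyhedron containing $K$ is contained in $\hat K$,*

*(iii) $K$ is contained in an integral lattice-free polyhedron if and only if the instance is satisfiable.*

*In particular, problem (D) is NEXP-hard.*

*Proof* Let $\gamma\in\mathbb R^N$ have $\zeta_1=4/3$ and all other coordinates zero, so that $3\gamma\in\Lambda$. Form a list that contains, for each $g\in G$, the five points

$$-g,\qquad -g+\gamma,\qquad g+\gamma,\qquad g-\gamma,\qquad -\gamma,$$

and in addition $7N-6$ copies of each of $\gamma$ and $-\gamma$. The list has $24N-7$ entries, and their sum is zero. Denote them by $a_6,\dots,a_\ell$, where $\ell:=24N-2$, and put $B_k:=\hat B_k:=\{a_k\}$ for $k\ge6$. Let

$$d_1=d_2=d_3:=4,\qquad d_4=d_5:=32N,\qquad d_6=\dots=d_\ell:=q:=96N.$$

For $k\ge4$ the vertices of $d_kB_k$ lie in $4\mathbb Z^N\subseteq\Lambda$. Moreover,

$$\sum_{k=1}^\ell\frac1{d_k}=1-\frac1q.\tag{1}$$

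Let $H:=\{u\in\mathbb R^\ell:\sum_ku_k/d_k=1\}$ and $\Delta:=\{u\in H:u\ge0\}$. Every $d_k$ divides $d_\ell$, so deleting the last coordinate maps $H\cap\mathbb Z^\ell$ bijectively onto $\mathbb Z^{\ell-1}$. Using also a basis of $\Lambda$, we identify $H\times\mathbb R^N$ with $\mathbb R^h$, where $h:=\ell-1+N$, in such a way that the integral points are those of $(H\cap\mathbb Z^\ell)\times\Lambda$.

For polytopes $F_1,\dots,F_\ell$ with $B_k\subseteq F_k\subseteq\hat B_k$, define

$$\Gamma(F):=\Big\{(u,z):u\in\Delta,\ z\in\sum_ku_kF_k\Big\}=\operatorname{conv}\bigcup_k\big(\{d_ke_k\}\times d_kF_k\big).$$

Necessarily $F_k=B_k$ for $k\ge4$. Let $K:=\Gamma(B)$ and $\hat K:=\Gamma(\hat B)$.

Each fiber of $K$ is a product of intervals and three planar sets. Each planar set is a translate of $\lambda T+\lambda'[-1,1]^2$ with $\lambda,\lambda'\ge0$. Hence $K$ is described by $u\in\Delta$ and the inequalities

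$$\langle\nu,z\rangle\le\sum_ku_k\max_{z'\in B_k}\langle\nu,z'\rangle,\tag{2}$$

where $\nu$ is one of the vectors $\pm e_i$, or is $p_0$ or $p_1$ placed in one of the blocks $\pi^j$. Keeping only $\nu=\pm e_i$ describes $\hat K$.

Let $S$ be the convex hull of the points $(d_ke_k,0)$ for $k\le5$, the points $(qe_k,qa_k)$ for $k\ge6$, and the points $(d_5e_5,4e_i)$ for $i\in[N]$. These are $h+1$ affinely independent integral points of $K$.

**Claim 1** *$\Gamma(F)$ is lattice-free if and only if the interior of $F_1+\dots+F_5$ contains no point $z(w)$, $w\in W$.*

*Proof of Claim* By (1), the integral points in the relative interior of $\Delta$ are the points $\mathbf 1+e_k$ with $k\ge6$. The fiber over $\mathbf 1+e_k$ is $F_1+\dots+F_5+a_k$, and it is contained in $\hat Q+a_k$.

Suppose that $a_k$ is not one of the entries $-g$, $g\in G$. Then on this fiber $\zeta_1$ is within $2\eta$ of $4/3$ or of $-4/3$. Since $\zeta_1\in4\mathbb Z$ on $\Lambda$, the fiber misses $\Lambda$. Thus $\Gamma(F)$ is lattice-free exactly when the interior of $F_1+\dots+F_5$ misses $G+\Lambda$. The claim follows from Observation 3. ◇

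Claim 1 and Observation 3(i) show that $K$ is lattice-free. This proves (i).

**Claim 2** *Each inequality in the description of $\hat K$ defines a facet of $K$ with an integral point in its relative interior.*

*Proof of Claim* Consider (2) with $\nu=\pm e_i$. The corresponding face of $K$ projects onto $\Delta$. Choose $k$ with $a_k=-g_i^\pm$. By Observation 3(ii), the fiber of the face over $\mathbf 1+e_k$ has dimension $N-1$ and contains $0$ in its relative interior. So the face is a facet, and $(\mathbf 1+e_k,0)$ is the required point.

Now consider $u_k\ge0$. The origin belongs to $B_1,B_2,B_3$, and it is interior to both $B_4$ and $B_5$. Hence, whenever $u_k$ is the only zero coordinate of $u\in\Delta$, the point $\sum_{i\ge6}u_ia_i$ is interior to the fiber of $K$ over $u$. It suffices to find such a vector $u$ that is integral and has $\sum_{i\ge6}u_ia_i\in\Lambda$.

If $k\le5$, choose $i,j$ with $a_i=\gamma$ and $a_j=-\gamma$, and take

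$$u=\mathbf 1-e_k+2e_i+(q/d_k-1)e_j.$$

Then $u\in\Delta$ by (1). The sum equals $(3-q/d_k)\gamma$, which is in $\Lambda$ because $3$ divides $q/d_k$.

If $k\ge6$, then by the construction of the list there is $i\ne k$ such that $a_k-a_i$ is $\pm\gamma$ or $\pm2\gamma$. Since $3\gamma\in\Lambda$, there is $j\ne k$ with $a_j\in\{\gamma,-\gamma\}$ and $a_i+a_j-a_k\in\Lambda$. Take $u=\mathbf 1-e_k+e_i+e_j$. ◇

If a convex set contains $K$ and a point violating one of these inequalities, then the integral point of Claim 2 is interior to it. This proves (ii).

If the instance is satisfiable, take $F_1,F_2,F_3$ from Lemma 4. Then $\Gamma(F)$ is integral and contains $K$, and it is lattice-free by Claim 1.

Conversely, let $L\supseteq K$ be integral and lattice-free. By (ii), $L\subseteq\hat K$. So for $j=1,2,3$ the points of $L$ with $u=4e_j$ form a face of $L$, which we write as $\{4e_j\}\times4F_j$. Faces of $L$ are integral, hence $F_1,F_2,F_3$ are admissible. By convexity $\Gamma(F)\subseteq L$, so $\Gamma(F)$ is lattice-free. Claim 1 and Lemma 4 show that the instance is satisfiable. ∎

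To pass from $K$ to a closure we need to allow small errors. Given a point $c$, a set $X$ and $\lambda\ge0$, write $X^\lambda:=c+\lambda(X-c)$. The proof of the next lemma is in Sect. 5.

**Lemma 5** *Let $K\subseteq\hat K$ be polytopes in $\mathbb R^h$ with property (ii) of Theorem 2, and let $c$ be a rational interior point of $K$. One can compute in polynomial time a rational $\theta\in(0,1)$ with the following property. If $F$ is an integral polyhedron with $K^\theta\subseteq F$ and $F^\theta\cap\mathbb Z^h=\emptyset$, then $F$ contains $K$ and is lattice-free.*

We can now prove the lower bound.

**Theorem 3** *Problems (A), (B) and (C) are NEXP-hard. This holds both for $n=0$ and for $n=1$, and even if $P_I$ is a simplex and a facet of $P$.*

*Proof* Take $S,K,\hat K$ from Theorem 2. Let $c$ be the barycenter of $S$, and let $\theta$ be given by Lemma 5. Compute a positive integer $\mu$ with $K\subseteq S^\mu$. Put $\tau:=\mu(h+1)$ and $M:=\lceil(\tau+1)/(1-\theta)\rceil$, and define

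$$P:=\{(v,t)\in\mathbb R^{h+1}:\ 0\le t\le M,\ v\in S^{1+t},\ v\in K^{1-t/M}\}.$$

These conditions form a linear system in $(v,t)$ of polynomial size. The variables $v$ are integer, and $t$ may be integer or continuous. Every point of $P$ with $t>0$ has $v\in\operatorname{int}K$. So in both cases $P_I=S\times\{0\}$, which is a facet of $P$.

If the instance is satisfiable, there is an integral lattice-free $L\supseteq K$. The set $L$, or $L\times\mathbb R$ if $t$ is integer, yields the cut $t\le0$. Hence $\mathcal L(P)=P_I$.

It remains to show that $(c,1)\notin\mathcal L(P)$ implies satisfiability. Declaring $t$ integer can only make the closure smaller. We may thus assume that $(c,1)\notin R_L(P)$ for an integral lattice-free $L\subseteq\mathbb R^{h+1}$.

Since $R_L(P)\supseteq S\times\{0\}$, a separating inequality can be written as $t\le\psi(v)$, where $\psi$ is affine, $\psi\ge0$ on $S$, and $\psi(c)<1$. As $c$ is the barycenter, $\psi<h+1$ on $S$. Therefore $\psi<\tau$ on $S^\mu\supseteq K$. So all points of $P$ with $t\ge\tau$ are cut off, and they must lie in $\operatorname{int}L$. In particular,

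$$K^\theta\times\{\tau\}\subseteq\operatorname{int}L,\qquad \{c\}\times[\tau,M]\subseteq\operatorname{int}L.$$

Let $F$ be the projection of $L$ onto the $v$-space. It is an integral polyhedron containing $K^\theta$. For each $(v,t)\in L$, the vertical segment

$$\theta(v,t)+(1-\theta)\big(\{c\}\times[\tau,M]\big)$$

lies in $\operatorname{int}L$ and has length at least $1$. Hence $\theta v+(1-\theta)c$ is not integral, that is, $F^\theta\cap\mathbb Z^h=\emptyset$. By Lemma 5 and Theorem 2(iii), the instance is satisfiable.

Thus satisfiability is equivalent to each of three statements: $\mathcal L(P)=P_I$; the inequality $t\le0$ is valid for $\mathcal L(P)$; and $(c,1)\notin\mathcal L(P)$. The theorem follows from Lemma 1. ∎

## 3 Upper bound

In this section we show that the closure of a polytope is generated by lattice-free polyhedra with descriptions of singly exponential size.

A *lattice projection* is an affine map $\alpha:\mathbb R^m\to\mathbb R^k$ with $\alpha(\mathbb Z^m)=\mathbb Z^k$. If $L_0\subseteq\mathbb R^k$ is integral and lattice-free, then so is $\alpha^{-1}(L_0)$. We use two published results.

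- For $k\ge2$, an integral lattice-free polytope in $\mathbb R^k$ either has a lattice projection onto an integral lattice-free polytope in $\mathbb R^{k-1}$, or has volume at most $(8(k-1)15^{2^{2k-1}}+1)^k$ [17, Theorem 2.1].
- An integral polytope in $\mathbb R^k$ of volume $V>0$ is unimodularly equivalent to one contained in $[0,k\cdot k!\,V]^k$ [15, Theorem 2].

**Observation 6** *There is a bound $\omega_m=2^{2^{O(m)}}$ such that every integral lattice-free polyhedron in $\mathbb R^m$ is contained in a set $\alpha^{-1}(L_0)$, where $\alpha$ is a lattice projection and $L_0\subseteq[0,\omega_m]^k$ is an integral lattice-free polytope.*

*Proof* Adding the linear hull of the recession cone keeps the polyhedron integral and lattice-free (see the proof of [10, Theorem 3]). Project along this subspace, and apply the first result until the volume is bounded or $k=1$. If $k=1$, the polytope is a unit interval. Now apply the second result. ∎

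For $z=(x,y)$ write $\bar z:=x$. The next observation is a form of the known fact that $R_L(P)$ is determined on the edges of $P$; see [1, 2].

**Observation 7** *Let $P$ be a polytope, and let $L,L'$ be lattice-free polyhedra. Suppose that for every vertex $v$ of $P$ with $\bar v\in\operatorname{int}L$,*

*(a) $\bar v\in\operatorname{int}L'$, and*

*(b) every point $z$ on an edge at $v$ with $\bar z\in L$ has $\bar z\in L'$.*

*Then $R_{L'}(P)\subseteq R_L(P)$.*

*Proof* Let $z$ be a vertex of $R_{L'}(P)$. Then $\bar z\notin\operatorname{int}L'$, and $z$ is a vertex of the intersection of $P$ with a half-space. If $\bar z\notin\operatorname{int}L$, we are done. Otherwise $z$ is not a vertex of $P$, by (a), so it lies in the relative interior of an edge.

Suppose that an endpoint $v$ of this edge has $\bar v\in\operatorname{int}L$. Then $z$ lies strictly between $v$ and a point $z'$ of the edge with $\bar z'\in L$. Now (a) and (b) give $\bar z\in\operatorname{int}L'$, a contradiction. Hence both endpoints, and so $z$, belong to $R_L(P)$. ∎

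The following lemma, proved in Sect. 5, allows us to bound the projection.

**Lemma 8** *Let $V\subseteq\mathbb Q^m$ be a nonempty set of points, each of size at most $\varphi$. Let $\alpha$ be a lattice projection with $\|\alpha(v)\|_\infty\le t$ for all $v\in V$, where $t\ge2$. Then there is a lattice projection that agrees with $\alpha$ on the affine hull of $V$ and has coefficients of absolute value at most $t^\kappa$, where $\kappa=2^{\operatorname{poly}(\varphi)}$.*

**Lemma 9** *Let $P$ be a polytope of size $\varphi$, and let $L$ be an integral lattice-free polyhedron. Then $R_{L'}(P)\subseteq R_L(P)$ for some $L'=\alpha'^{-1}(L_0')$, where $\alpha'$ is a lattice projection, $L_0'$ is an integral lattice-free polytope, and $\alpha'$ and the vertex list of $L_0'$ have total size $2^{\operatorname{poly}(\varphi)}$.*

*Proof* We may assume that $L=\alpha^{-1}(L_0)$, as in Observation 6. We may also assume that some vertex $v$ of $P$ has $\bar v\in\operatorname{int}L$. Otherwise $R_L(P)=P$, and we take $L'=\{x:0\le x_1\le1\}$.

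The vertices of $P$ have polynomial size, and the facets of $L_0$ have integral normals with entries at most $m!\,\omega_m^m$. Hence there is $\Omega=2^{2^{\operatorname{poly}(\varphi)}}$, with $\Omega\ge\max\{2,\omega_m\}$, such that:

- $\|\bar v-\bar v'\|_1\le\Omega$ for all vertices $v,v'$ of $P$;
- $\alpha(\bar v)+[-1/\Omega,1/\Omega]^k\subseteq L_0$ for every vertex $v$ with $\bar v\in\operatorname{int}L$.

Let $\kappa\ge1$ be the exponent of Lemma 8 for the points $\bar v$. Put $t_0:=\Omega$ and $t_{i+1}:=\Omega^4t_i^\kappa$, and define

$$V_i:=\{\bar v: v\text{ is a vertex of }P,\ \|\alpha(\bar v)\|_\infty\le t_i\}.$$

These sets increase, and $V_0$ contains every $\bar v\in\operatorname{int}L$. So $V_i$ and $V_{i+1}$ have the same affine hull for some $i\le m$. Lemma 8, applied to $V_i$, gives a lattice projection $\alpha'$ that agrees with $\alpha$ on $V_{i+1}$. Its coefficients are at most $t_i^\kappa\le2^{2^{\operatorname{poly}(\varphi)}}$.

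We check the conditions of Observation 7 for $\alpha'^{-1}(L_0)$. Condition (a) is clear. Let $[v,v']$ be an edge with $\bar v\in\operatorname{int}L$, and let $x=\bar v+\lambda(\bar v'-\bar v)\in L$ with $\lambda\in[0,1]$. If $\bar v'\in V_{i+1}$, then $\alpha'(x)=\alpha(x)\in L_0$. Otherwise $\lambda\le\Omega/(t_{i+1}-\Omega)$, and therefore

$$\|\alpha'(x)-\alpha(\bar v)\|_\infty\le\lambda\,\Omega\, t_i^\kappa\le1/\Omega .$$

Again $\alpha'(x)\in L_0$. This proves (b).

It remains to reduce the number of vertices of $L_0$. For each vertex $v$ with $\bar v\in\operatorname{int}L$, Steinitz's theorem gives at most $2k$ vertices of $L_0$ whose convex hull has $\alpha'(\bar v)$ in its interior. For each edge at $v$, let $z$ be its last point with $\bar z\in L$. Carathéodory's theorem gives at most $k+1$ vertices of $L_0$ whose convex hull contains $\alpha'(\bar z)$. Let $L_0'$ be the convex hull of all these vertices. There are $2^{\operatorname{poly}(\varphi)}$ of them, and conditions (a) and (b) still hold. ∎

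**Theorem 4** *Problems (A), (B), (C) and (D) are NEXP-complete. None of them is in NP or in coNP, and there is $\varepsilon>0$ such that none can be solved in time $O(2^{\varphi^\varepsilon})$ on inputs of size $\varphi$, even nondeterministically.*

*Proof* Hardness was proved in Sect. 2. Call a pair $(\alpha',L_0')$ within the size bound of Lemma 9 *short*. A guessed short pair can be verified in time $2^{\operatorname{poly}(\varphi)}$, as follows. The Hermite normal form shows whether $\alpha'$ is a lattice projection. The facets of $L_0'$ are found by enumerating $k$-tuples of vertices. The absence of interior integral points is one integer program in $k\le m$ variables, solvable in time $k^{O(k)}$ times a polynomial in its size [14]. An inequality description of $R_{L'}(P)$ is then found by enumeration within the same time bound.

By Lemma 9, $\mathcal L(P)$ is the intersection of the finitely many sets $R_{L'}(P)$ given by short pairs. For (C), guess one pair. For (B), Helly's theorem shows that $m+n+1$ pairs suffice, and validity is checked by linear programming. For (A), compute an inequality description of $P_I$ in exponential time by enumerating the integral vectors $x$ and the vertices of their fibers. Then apply (B) to each inequality.

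For (D), let $P\subseteq\mathbb R^{m+1}$ be a pyramid with base $K\times\{0\}$ and apex above an interior point of $K$. Then $K\subseteq L$ if and only if $y\le0$ is valid for $R_L(P)$, so one short pair suffices.

By the nondeterministic time hierarchy theorem [22], some language in NEXP cannot be decided in nondeterministic time $O(2^\varphi)$. It reduces to each of our problems with a polynomial increase in size. This gives the time bound and excludes NP. If one of the problems were in coNP, then $\mathrm{NEXP}\subseteq\mathrm{coNP}$, and hence $\mathrm{NEXP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$, a contradiction. ∎

## 4 Additional variables

Let $P^{[d]}\subseteq\mathbb R^{(m+d)+n}$ be obtained from $P$ by appending $d$ integer variables that are fixed at zero. This leaves the mixed integer program unchanged, but it can make $\mathcal L$ stronger.

Codenotti and Santos [7] used direct sums to turn rational lattice-free polytopes into integral ones, at the cost of multiplying the dimension by a common denominator of the vertices. We need only a section, and the simplices of Zaks et al. [23] provide one at doubly logarithmic cost. Let $s_1:=2$ and $s_{i+1}:=s_i^2-s_i+1$ be the Sylvester sequence. Recall that $\sum_{i<d}1/s_i=1-1/(s_d-1)$, and that $s_d>2^{2^{d-2}}$ for $d\ge2$.

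**Lemma 10** *Let $K\subseteq\mathbb R^m$ be a lattice-free polytope in which every vertex has denominator at most $s_d$. Then there is an integral lattice-free polytope $L\subseteq\mathbb R^{m+d}$ with $(\operatorname{int}K)\times\{0\}\subseteq\operatorname{int}L$.*

*Proof* For each vertex $v$ choose a multiple $N_v$ of its denominator with $s_d\le N_v\le2s_d-2$. Let $L$ be the convex hull of the integral points

$$(0,0),\qquad(0,s_ie_i)\ \text{ for } i<d,\qquad(N_vv,N_ve_d)\ \text{ for all vertices }v.$$

Its projection onto the last $d$ coordinates is the simplex given by $u\ge0$ and $\sum_{i<d}u_i/s_i+u_d/\max_vN_v\le1$. By the choice of the $N_v$, the only interior integral point of this simplex is $\mathbf 1$.

A point of the fiber over $\mathbf 1$ has the form $\sum_v\lambda_vN_vv$ with $\lambda\ge0$ and $\sum_v\lambda_vN_v=1$, so it lies in $K$. Each vertex $v$ of $K$ is obtained with weights $1/s_i$ and $1/N_v$, and the remaining weight on the origin. Thus the fiber equals $K$, and $L$ is lattice-free. Finally, translate $L$ by $(0,-\mathbf 1)$. ∎

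**Theorem 5** *Let $P\subseteq\mathbb R^{m+n}$ be a polytope of size $\varphi$.*

*(i) $\mathcal L(P^{[d]})=(P_I)^{[d]}$ for some $d=O(\log\varphi)$.*

*(ii) If $P\subseteq[0,1]^m\times\mathbb R^n$, then $d=1$ suffices, and moreover $\mathcal L^2(P)=P_I$.*

*Proof* (i) We first derive each inequality of $P_I$ from a rational lattice-free polytope, an idea that goes back to Jörg [13]. The vertices of $P_I$ have polynomial size. So $P_I$ is described by inequalities $\psi(x,y)\le0$, each of polynomial size [21, Theorem 10.2]. Fix one that is not valid for $P$, and let

$$X:=\{x:\text{there is }y\text{ with }(x,y)\in P\text{ and }\psi(x,y)>0\}.$$

This set is nonempty and bounded, and it has no integral point. The image of $P$ under $(x,y)\mapsto(x,\psi(x,y))$ is also described by inequalities of polynomial size each. One step of Fourier–Motzkin elimination gives

$$X=\{x:A_1x\le b_1,\ A_2x<b_2\},$$

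where the data are integral and every row is nonzero and has polynomial size.

Let $K:=\{x:A_1x\le b_1+\mathbf 1,\ A_2x\le b_2\}$. This is a polytope whose interior contains $X$ and has the same integral points as $X$. So $K$ is lattice-free. Its vertices have denominators at most $2^{\operatorname{poly}(\varphi)}$. Hence Lemma 10 applies with one value $d=O(\log\varphi)$ for all the inequalities, and $\psi\le0$ is valid for the resulting set $R_L(P^{[d]})$.

(ii) The cross-polytope $\{x:\sum_i|x_i-\frac12|\le m/2\}$ is lattice-free and has half-integral vertices. Its interior contains every nonintegral point of $[0,1]^m$. Lemma 10 with $d=1$ gives the first assertion.

The second is clear for $m=1$, so let $m\ge2$ and let $\Phi$ be a facet of the cube. The same construction in dimension $m-1$ gives an integral lattice-free $L\subseteq\mathbb R^m$ whose interior contains every nonintegral point of $\Phi$. A point of $R_L(P)$ with $x\in\Phi$ is a convex combination of points of $P$ with $x\in\Phi\setminus\operatorname{int}L$, so it belongs to $P_I$. Thus every point of $\mathcal L(P)$ with $x$ on the boundary of the cube lies in $P_I$. The cube is itself integral and lattice-free, hence $\mathcal L^2(P)=P_I$. ∎

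The example in [10, Sect. 3] uses only points above the unit square. Restricted to that square, it shows that two rounds may be needed in (ii).

The following example shows that the order $\log\varphi$ in (i) is best possible. For an integer $q\ge2$ let

$$K:=\{x\in\mathbb R^2:x\ge0,\ x_1+qx_2\le q+1\},$$

and let $P\subseteq\mathbb R^{2+1}$ be the tetrahedron with base $K\times\{0\}$ and apex $(\frac12,\frac12,1)$. It has size $\varphi=\Theta(\log q)$. The triangle $K$ is lattice-free, so $y\le0$ is valid for $P_I$. It is also maximal lattice-free, because $(1,0)$, $(0,1)$ and $(1,1)$ lie in the relative interiors of its three edges.

Suppose that $\mathcal L(P^{[d]})=(P_I)^{[d]}$. By Lemma 9, this closure is the intersection of finitely many sets $R_L(P^{[d]})$. Each of them contains the unit square at height zero. If each also contained a point with $y>0$, they would have a common point slightly above the center of the square. So $y\le0$ is valid for one of them, which means that $(\operatorname{int}K)\times\{0\}\subseteq\operatorname{int}L$.

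By Observation 6 we may assume that $L=\alpha^{-1}(L_0)$, with $L_0$ in a cube of side $\omega_{d+2}$. The section of $L$ by the plane $\mathbb R^2\times\{0\}$ is lattice-free and contains $K$, so it equals $K$. Since the section is bounded, $\alpha$ is injective on this plane. The images of $(0,0)$ and $(q+1,0)$ therefore differ by $q+1$ times a nonzero integral vector. Hence $q+1\le\omega_{d+2}$, and $d=\Omega(\log\log q)=\Omega(\log\varphi)$.

## 5 Proofs of technical lemmas

*Proof of Lemma 1* In Succinct 3SAT one is given a Boolean circuit that maps the binary index of a clause to its three literals, and one asks whether the resulting formula is satisfiable. This problem is NEXP-complete [19], [18, Sect. 20.1]. We write a clause as "$f(a_1)=\epsilon_1$ or $f(a_2)=\epsilon_2$ or $f(a_3)=\epsilon_3$", where the $a_j$ are binary names of variables and $f$ is the assignment.

Build a circuit of NAND gates with inputs $a_1,a_2,a_3,\epsilon_1,\epsilon_2,\epsilon_3$ and $i$. It accepts exactly when at least one of the following holds:

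- the $a_j$ and $\epsilon_j$ describe clause $i$;
- $a_1=a_2=a_3$, and the $\epsilon_j$ are not all equal.

Require that every accepted input has $f_j(a_j)=\epsilon_j$ for some $j$. On inputs of the second kind, this says exactly that $f_1=f_2=f_3$. On inputs of the first kind, it then says that the common function satisfies the formula.

Introduce a binary variable for each input bit and each gate. For a gate with inputs $w_1,w_2$ and output $w_3$, add a new binary variable $w_4$ and the congruence

$$w_1+w_2+2w_3-w_4\equiv2\pmod 4.$$

The left-hand side lies between $-1$ and $4$, so the congruence is an equation. It can be solved for $w_4$ exactly when $w_3=1-w_1w_2$.

Add a congruence that fixes the output of the circuit to $1$. For every variable $w_k$ introduced so far, add a variable $w_k'$ and the congruence $w_k+w_k'\equiv1$. Put $0\equiv0$ in the first row. Let $D_j$ index the bits of $a_j$, and let $\sigma_j$ index $\epsilon_j$. The resulting instance is satisfiable if and only if the formula is. ∎

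*Proof of Lemma 5* Compute a positive integer $\rho$ with

$$c+[-1/\rho,1/\rho]^h\subseteq K\subseteq\hat K\subseteq c+[-\rho,\rho]^h.$$

Call a point *simple* if it is a vertex of $K$, or a point of $\frac1\rho\mathbb Z^h$ in $c+[-4\rho,4\rho]^h$. Let $X$ be a polytope with simple vertices and with $c\in\operatorname{int}X$. For a simple point $v$ put

$$\lambda(v,X):=\min\{\lambda\ge0:v\in X^\lambda\}.$$

This number is the maximum of $a(v-c)/(\beta-ac)$ over the facets $ax\le\beta$ of $X$. Each facet has polynomial size, however many vertices $X$ has [21, Theorem 10.2]. So we can compute in polynomial time an integer $D$ that bounds the denominators of all the numbers $\lambda(v,X)$. Let $\theta:=1-1/(4D)$. Then

$$\lambda(v,X)<1\ \Rightarrow\ \lambda(v,X)<\theta^2,\qquad\quad \lambda(v,X)\le1/\theta\ \Rightarrow\ \lambda(v,X)\le1.\tag{3}$$

Let $F$ be as in the statement, and put $Y:=F^{1/\theta}$. Then $Y$ contains both $F$ and $K$. Suppose that some $v\in Y$ has $\|v-c\|_\infty=4\rho$. Then $Y$ contains the cube of side $1/\rho$ centered at $(v+c)/2$. This cube contains a simple point $v'$, and $v'\notin\hat K$.

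By property (ii), the polytope $X:=\operatorname{conv}(K\cup\{v'\})$ has an interior integral point. This point is simple, so by (3) it lies in $X^{\theta^2}\subseteq Y^{\theta^2}=F^\theta$. This is a contradiction.

Hence $F\subseteq c+[-4\rho,4\rho]^h$, and $F$ is a polytope with simple vertices. Every vertex $v$ of $K$ has $\lambda(v,F)\le1/\theta$, so $v\in F$ by (3). Again by (3), an interior integral point of $F$ would lie in $F^\theta$. Thus $F$ is lattice-free. ∎

*Proof of Lemma 8* Call a matrix *small* if its entries have absolute value at most $t^{\operatorname{poly}(\varphi)}$. In dimension at most $m$, a subspace spanned by small integral vectors is spanned by the leading columns of a small unimodular matrix with small inverse. To see this, choose a basis among the given vectors and complete it with unit vectors to a nonsingular matrix $Z$. Write $Z=CH$, with $C$ unimodular and $H$ upper triangular in Hermite normal form. The entries of $H$ are at most $|\det Z|$, so Cramer's rule bounds $C$ and $C^{-1}$.

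Let $U\in\mathbb Z^{k\times m}$ be the linear part of $\alpha$. Fix $v_0\in V$, and let $\delta$ be its denominator. After a small unimodular change of basis in $\mathbb Z^m$, the differences $v-v_0$, $v\in V$, span the subspace of the first $j$ coordinates. Since $\|U(v-v_0)\|_\infty\le2t$, Cramer's rule shows that the first $j$ columns of $U$ are small. After a small unimodular change of basis in $\mathbb Z^k$, we have

$$U=\begin{pmatrix}A&X\\0&Y\end{pmatrix},$$

where $A$ is small, has $j$ columns, and has full row rank. Some blocks may be empty.

Consider the following column operations: negate one of the last $m-j$ columns, or add to it or subtract from it any other column. They generate a group $\mathcal G$ of unimodular matrices. Since $U\mathbb Z^m=\mathbb Z^k$, these operations bring $Y$ to the form $(I\ \ 0)$. Subtracting integral combinations of the first $j$ columns then makes $X$ small. Thus $U=U_1g$, with $U_1$ small and $g\in\mathcal G$.

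The image of $\mathcal G$ modulo $\delta$ has at most $\delta^{m^2}$ elements. So $g$ is congruent modulo $\delta$ to a product $g'$ of at most $\delta^{m^2}$ generators. Put $U':=U_1g'$. Then $U'\mathbb Z^m=\mathbb Z^k$ and $U'\equiv U\pmod\delta$, and $U'$ has the same first $j$ columns as $U$. Each operation at most doubles the largest absolute value of an entry. Hence, also in the original bases, the entries of $U'$ are bounded by $2^{\delta^{m^2}}t^{\operatorname{poly}(\varphi)}$.

Define $\alpha'(x):=\alpha(v_0)+U'(x-v_0)$. Its constant term equals $\alpha(0)+(U-U')v_0$, which is integral. So $\alpha'$ is a lattice projection. It agrees with $\alpha$ on the affine hull of $V$, and its coefficients are at most $t^\kappa$ with $\kappa=2^{\operatorname{poly}(\varphi)}$. ∎
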